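# Spectroscopy Below the Sampling Period for Noisy Filtered Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A radiation sensor delivers current pulses of random amplitude and duration, which are filtered by an RC circuit and sampled. A pulse shorter than the sampling period cannot be reconstructed, even without noise. We ask which spectra of the pulse population can still be recovered. For Poisson arrivals, positive rectangular pulses of bounded duration, and a known circuit, we show that the joint law of amplitude and duration is identifiable, through an exact reduction to limited-angle tomography. We also give an explicit stable inversion formula for the spectrum of the charge, the product of the two. For charges in a compact subset of $(0,\infty)$, a bounded count rate, and a known noise level, we determine minimax bounded-Lipschitz risks up to constants. From $T$ noiseless samples, the charge spectrum is recovered at rate $T^{-1/3}$, just as if the pulses were instantaneous. The duration spectrum is recovered at rate $1/\log T$, and the amplitude spectrum no faster. The gap persists under weak Gaussian noise and closes when the noise level reaches order $1/\sqrt{\log T}$.

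**Index Terms**—Ballistic deficit, deconvolution, filtered point processes, limited-angle tomography, minimax rates.

## I. INTRODUCTION

Many instruments record brief random events through a filter whose output is read at regular instants. In nuclear spectroscopy, each event is a current pulse, and its total charge measures the deposited energy. Because the circuit leaks while the charge is being collected, the height of the output depends on the duration of the pulse as well as on its charge. This effect is called ballistic deficit [2]. Andrieu, Barat, and Doucet [1] modeled each pulse as a rectangle of unknown amplitude and duration feeding a resistor-capacitor (RC) circuit, and estimated the pulses individually by reversible jump Markov chain Monte Carlo. In their application, the durations are at most two sampling periods. Most pulses then supply only one or two numbers for three unknowns. Whether spectroscopy remains possible in this regime does not seem to have been asked.

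The closest work estimates the spectrum directly, under one of two simplifications. Moulines *et al.* [3] allow random pulse shapes, but observe the exact duration and integral of each busy period of the current. Ilhe *et al.* [4] use low-frequency samples, but their pulses are instantaneous and noiseless, so that the output has a fixed shape. Both estimate smooth densities. We treat unknown durations, regular sampling, pileup, and noise together, for spectra that may contain lines, and we therefore use a weaker loss.

We show that the samples contain the Radon transform of the pulse population over exactly half of the directions. Limited-angle problems are injective [5], have invisible singularities [6], and generally allow only logarithmic rates [7], [8]. Cholaquidis [9] recently obtained the sharp rate $1/\log n$ for recovering an arbitrary compactly supported law from $n$ such projections. This suggests that spectroscopy below the sampling period is hopeless in practice. Our main result is that the charge is an exception: its spectrum is an exact bounded linear functional of the Lévy measure of the data. Consequently, not knowing the durations costs only a constant factor in the minimax risk, at every noise level considered.

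Several tools come from elsewhere. The functions $W_k$ in the inversion proof are distribution functions of Dirichlet means [10], [11]. Integration along a curve where an analytic function is real is the "spine" device of [12]. The linearization of the empirical Lévy exponent follows [13]. Moment methods for the logarithmic rates appear in [9] and, for Gaussian mixtures, in [14].

Section II states the model. Section III gives the reduction to tomography and the inversion formula, and Section IV gives the estimator and the rates. Section V returns to the neutron experiment of [1], and Section VI concludes. Notation is collected in Appendix A, and the proofs are in Appendices B–D.

## II. FILTERED POINT PROCESS PROBLEM

### A. Model of the Observations

We take the known time constant of the circuit as the unit of time. A pulse of amplitude $a>0$ and duration $\tau$ has charge $q=a\tau$ and mark $\xi=(q,\tau)$. Its response [1] vanishes for $t<0$ and equals

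$$h(t;\xi)=a(1-e^{-t})\ \ (0\le t<\tau),\qquad h(t;\xi)=p_2e^{-t}\ \ (t\ge\tau),$$

where we set

$$p_1=a(1-e^{-\tau}),\qquad p_2=a(e^\tau-1).$$

Thus $p_1$ is the peak height. We include instantaneous pulses as the limit $\tau=0$, $p_1=p_2=q$. The map $(q,\tau)\mapsto(p_1,p_2)$ extends to an analytic diffeomorphism from $(0,\infty)\times\mathbb R$ onto $(0,\infty)^2$, with

$$\tau=\log(p_2/p_1),\qquad 1/a=1/p_1-1/p_2.$$

The pairs $(t_j,\xi_j)$ form a Poisson process with intensity $dt\,\mu(d\xi)$ on $t>0$. Here $\mu$ is a finite measure on $(0,\infty)\times[0,\tau_{\max}]$, whose mass is the count rate. We observe

$$y_i=\sum_j h(iT_e-t_j;\xi_j)+n_i,\qquad i=0,\dots,T-1,$$

where $T_e$ is the sampling period and the $n_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the pulses.

### B. Estimation Aims

Fix $0<q_{\min}<q_{\max}$ and $\Lambda,\tau_{\max}>0$. Let $\mathcal P$ be the set of measures of mass at most $\Lambda$ on

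$$\mathcal K=[q_{\min},q_{\max}]\times[0,\tau_{\max}].$$

The *spectrum* of a feature $\psi(\xi)$ is the image of $\mu$ under $\psi$. We measure errors by

$$d_\psi(\mu,\mu')=\sup\Big\{\Big|\int f(\psi)\,d(\mu-\mu')\Big|:\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.$$

For known $\sigma\in[0,1]$, the minimax risk is

$$\mathcal R_T(\psi)=\inf_{\hat\mu}\sup_{\mu\in\mathcal P}\mathbb E\,d_\psi(\hat\mu,\mu).$$

## III. FROM SAMPLES TO TOMOGRAPHY

### A. Contribution of One Pulse

Choose an integer $m$ with $D=mT_e>\tau_{\max}$, and put $\rho=e^{-D}$. For $l\ge2$, define

$$\mathbf Z_l=\big(y_{lm}-\rho\,y_{(l-1)m},\ \ \rho^{-1}y_{(l+1)m}-y_{lm}\big).$$

For $0<u<\tau$, let

$$x_1(u)=a(1-e^{-u}),\qquad x_2(u)=a(e^{\tau-u}-1).$$

A pulse arriving at time $lD-u$ adds the following vector to $\mathbf Z_l$, and adds zero for other values of $u$.

| Range of $u$ | Contribution $\mathbf z(u)$ |
|---|---|
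| $(-D,\tau-D)$ | $(0,\ x_1(u+D)/\rho)$ |
| $(\tau-D,0)$ | $(0,\ p_2e^{-u})$ |
| $(0,\tau)$ | $(x_1(u),\ x_2(u))$ |
| $(\tau,D)$ | $(p_2e^{-u},\ 0)$ |
| $(D,D+\tau)$ | $(\rho\,x_2(u-D),\ 0)$ |

Let $N_\xi$ be the image of $du$ under this map, and let $N_\mu=\int N_\xi\,d\mu$. The vectors $\mathbf Z_2,\mathbf Z_5,\mathbf Z_8,\dots$ are i.i.d., with characteristic function

$$\varphi(\omega)=\exp\Big(\Psi_\mu(\omega)-\frac{\sigma^2}2\omega^{\mathsf T}\mathbf S\,\omega\Big),\qquad \Psi_\mu(\omega)=\int(e^{\mathrm i\omega\cdot\mathbf z}-1)\,dN_\mu. \tag{1}$$

The matrix $\mathbf S$ has diagonal entries $1+\rho^2$ and $1+\rho^{-2}$, and off-diagonal entries $-1$.

### B. Identifiability

Only the middle row of the table reaches the open quadrant. Call its contribution $\nu_\mu$, and write

$$r=x_1+x_2,\qquad s=x_1/r,\qquad v_i=1/p_i.$$

As $u$ varies, the point $\mathbf x(u)$ traverses the segment

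$$x_1/p_1+x_2/p_2=1,\qquad r=p_2e^{-u}\in(p_1,p_2). \tag{2}$$

Hence $1/r=sv_1+(1-s)v_2$ and $du/r=(v_1-v_2)\,ds$. For every Borel $b\ge0$, it follows that

$$\int b(s,1/r)\,\frac{d\nu_\mu}{r}=\int_0^1\!\!\int b\big(s,\,sv_1+(1-s)v_2\big)(v_1-v_2)\,d\mu\,ds. \tag{3}$$

This is the Radon transform of $(v_1-v_2)\mu$ over a right angle of directions.

**Theorem 1:** For every finite measure $\mu$ on $(0,\infty)\times[0,\tau_{\max}]$ and every $\sigma\ge0$, the joint law of $(y_m,y_{2m},y_{3m})$ determines $\mu$ and $\sigma$.

*Proof:* See Appendix B.

*Remark 1:* The leak is essential. With an ideal integrator, a pulse with $\tau<T_e$ covers a sampling instant with probability $\tau/T_e$, and then splits its charge uniformly between two cells. For such pulses, the data depend only on the charge spectrum and on the mean duration given the charge.

### C. Inversion Formula for the Charge

The amplitudes compatible with a point $\mathbf x$ have charges

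$$Q(\alpha)=\alpha\log\frac{\alpha+x_2}{\alpha-x_1},\qquad\alpha>x_1. \tag{4}$$

The inversion uses *complex* amplitudes with real charge. Extend $Q$ analytically to $\mathbb C\setminus[-x_2,x_1]$. For $0<x_1<x_2$, each ray of angle $\phi\in(0,\pi)$ contains at most one point where $Q$ is real, by Lemma 2 below. Let $Q_{\mathbf x}(\phi)$ be the value of $Q$ there, or zero if there is no such point.

Let $f(t)=\int_0^tf'$, where $f'$ is Borel, locally bounded, and zero on $(-\infty,0]$. Put $F(t)=tf'(t)$. For $x_1<x_2$, define

$$G(\mathbf x)=\frac1\pi\int_0^\pi F(Q_{\mathbf x}(\phi))\,d\phi\quad\text{if }x_1>0,\qquad G(\mathbf x)=0\quad\text{if }x_1\le0.$$

Extend $G$ to the whole plane by $G(x_1,x_2)+G(x_2,x_1)=F(x_1+x_2)$. Finally, set

$$B(t)=\sum_{j\ge1}F(\rho^jt),\qquad \Gamma(\mathbf x)=G(\mathbf x)+B(x_1+x_2)-B(x_2). \tag{5}$$

**Theorem 2:** For every mark $\xi=(q,\tau)$ with $\tau\le\tau_{\max}$,

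$$\int\Gamma\,dN_\xi=f(q). \tag{6}$$

If $f'$ is supported in $J=[q_{\min}/2,q_{\max}]$, then $\|\Gamma\|_\infty\le C\|f'\|_\infty$.

*Proof:* See Appendix B.

The function $\Gamma$ does not involve $\tau$. Averaging over the arrival time therefore removes the ballistic deficit exactly, for all durations at once.

## IV. ESTIMATION OF THE SPECTRA

### A. Algorithm

Fix a real, even Schwartz function $K$ on $\mathbb R^2$ with integral one and Fourier transform supported in $[-1,1]^2$. For a bandwidth $\Omega$, let $K_\Omega=\Omega^2K(\Omega\,\cdot)$ and $\mathcal S=[-\Omega,\Omega]^2$. For $\Omega\ge1$, divide $J$ into $d$ equal cells, where $d\in[\Omega,2\Omega)$ is a power of two. Let $\mathcal F_d$ consist of the functions $f$ for which $f'$ vanishes outside $J$, is constant on each cell, and satisfies $|f'|\le1$.

**Algorithm for the charge spectrum**

1. Compute the empirical characteristic function $\hat\varphi$ of $\mathbf Z_2,\mathbf Z_5,\dots$. On $\mathcal S$, set $\hat\Psi=\log\hat\varphi+\sigma^2\omega^{\mathsf T}\mathbf S\omega/2$, using the continuous logarithm that vanishes at the origin. If $\hat\varphi$ has a zero in $\mathcal S$, set $\hat\Psi=0$.
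2. For $f\in\mathcal F_d$, truncate $\Gamma$ to a fixed disc containing the unit neighborhoods of the origin and of the supports of all $N_\xi$, $\xi\in\mathcal K$. Write $(\Gamma*K_\Omega)(\mathbf z)=\int_{\mathcal S}c_f(\omega)e^{\mathrm i\omega\cdot\mathbf z}d\omega$, and put $\hat I(f)=\mathrm{Re}\int_{\mathcal S}c_f\hat\Psi$.
3. Choose $\hat\mu\in\mathcal P$ to minimize $\max_{f\in\mathcal F_d}|\int f(q)\,d\hat\mu-\hat I(f)|$. ∎

### B. Rates of Convergence

Define

$$\epsilon_1=T^{-1/3}+\frac{\sigma}{\sqrt{\log(2+T\sigma^3)}},\qquad \epsilon_2=\frac{\log(2+\sigma^2\log T)}{\log T}.$$

The following statements hold for all sufficiently large $T$, uniformly in $\sigma\in[0,1]$.

**Theorem 3:** The charge spectrum satisfies

$$\mathcal R_T(q)\asymp\min(\epsilon_1,\epsilon_2).$$

The algorithm above has risk $O(\epsilon_1)$ with $\Omega=c/\epsilon_1$. The lower bound holds even if all pulses are known to be instantaneous.

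**Theorem 4:**

1. The joint spectrum satisfies $\mathcal R_T(\xi)\le C\epsilon_2$. The same bound therefore holds for every Lipschitz feature on $\mathcal K$.
2. Suppose that $\psi$ is real analytic near an interior point of $\mathcal K$ at which $\tau<T_e$ and $\partial_{p_1}\psi\;\partial_{p_2}\psi<0$. Then $\mathcal R_T(\psi)\ge c\epsilon_2$.

*Proof:* Appendix C gives the upper bounds of both theorems, and Appendix D gives the lower bounds.

**Corollary 1:** Let $\psi=a^{\beta_1}\tau^{\beta_2}$. If $\beta_1=\beta_2\ne0$, then $\mathcal R_T(\psi)\asymp\mathcal R_T(q)$. If $\beta_1\ne\beta_2$, then $\mathcal R_T(\psi)\ge c\epsilon_2$, whatever value is assigned to $\psi$ at $\tau=0$. In particular, $\mathcal R_T(\tau)\asymp\mathcal R_T(\xi)\asymp\epsilon_2$.

*Proof:* In the first case, $\psi$ is a bi-Lipschitz function of $q$. In the second case,

$$p_1\partial_{p_1}\log\psi=\frac{\beta_1}{1-e^{-\tau}}-\frac{\beta_2}\tau,\qquad p_2\partial_{p_2}\log\psi=\frac{\beta_2}\tau-\frac{\beta_1}{e^\tau-1}.$$

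The product is asymptotic to $-(\beta_1-\beta_2)^2/\tau^2$ as $\tau\to0$, so Theorem 4 applies. ∎

Among nonconstant power laws, only the powers of the charge can thus be estimated at a polynomial rate.

*Remark 2:* The separation is a low-noise phenomenon. For $\sigma\le1/\sqrt{\log T}$, reducing the noise improves the charge risk, down to $T^{-1/3}$, while the duration risk stays of order $1/\log T$. For fixed $\sigma>0$ and $T\to\infty$, both risks are of order $\log\log T/\log T$, the rate for compactly supported Gaussian mixtures [14].

## V. APPLICATION TO NEUTRON DETECTION

In [1], the time constant is $0.92T_e$ and $\tau_{\max}=2T_e$, so we may take $m=3$. The ratio of peak height to charge, $p_1/q$, falls from $1$ at $\tau=0$ to about $0.61$ at $\tau=T_e$ and $0.41$ at $\tau=2T_e$.

Under the uniform prior on durations used there, a current covers two sampling instants with probability $1/4$. Each of the remaining three quarters of the pulses shares its noiseless samples with a continuum of other pulses. Formula (6) nevertheless gives their charge spectrum.

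The authors of [1] also report that small amplitudes are associated with long durations. By (4), the duration $Q(a)/a$ decreases with $a$ along a family of indistinguishable pulses, so sampling alone can create such an association in individual estimates. This does not show that the reported effect is spurious. Theorem 1 shows that the true association is identifiable. Theorem 4 shows that, without further assumptions, recovering the joint spectrum to accuracy $\epsilon$ requires $\exp(c/\epsilon)$ samples in the worst case.

## VI. CONCLUSIONS

For rectangular pulses filtered by a known RC circuit, sampling too slowly to reconstruct the pulses leaves their joint spectrum identifiable. The amplitude and duration spectra are severely ill-posed, whereas the charge spectrum is no harder to estimate, up to constants, than for instantaneous pulses. We have not optimized these constants or tested the algorithm numerically. We also leave open the optimal charge rate when durations are bounded away from zero, and the effect of departures from the rectangular shape.

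## APPENDIX A: NOTATION

- Positive constants $c$ and $C$ may change between occurrences. They may depend on $T_e,m,\mathcal K,\Lambda,K$, and $\psi$, but not on $T,\sigma$, or $\mu$.
- $\|\cdot\|$ denotes the total variation norm of a signed measure $\Delta=\Delta^+-\Delta^-$. The objects $N_\Delta,\nu_\Delta,\Psi_\Delta$ are defined by linearity.
- $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\|P-P'\|\le2\mathsf H$ for probability measures.
- Minimizers may be chosen from a countable set, up to error $1/T$, to ensure measurability.

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1:* Uniqueness of the Lévy–Khintchine representation (1) gives $\sigma$ and $N_\mu$, hence $\nu_\mu$. In (3), take $b(s,t)=\mathbb 1_E(s)e^{-\lambda t}$ for closed intervals $E\subset(0,1)$. This determines the Laplace transform of $(v_1-v_2)\mu$ at every point $\lambda(s,1-s)$ of the open quadrant. The transform is finite there because $0\le v_1-v_2\le v_1$. Thus $\mu$ is determined on $\{\tau>0\}$.

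After subtracting this part, $N_\mu$ has density $t^{-1}\mu\{\tau=0,\ t<q<t/\rho\}$ on the horizontal axis. Summing these masses over $t,t/\rho,t/\rho^2,\dots$ gives $\mu\{\tau=0,\ q>t\}$ for almost every $t$. ∎

Theorem 2 requires three lemmas. Lemma 1 reduces (6) to an integral along the segment (2). Lemma 2 describes the curve on which $Q$ is real, and Lemma 3 computes its moments.

**Lemma 1:** Let $G$ be any locally bounded Borel function on the closed quadrant with $G(0,\cdot)=0$ and $F(t):=G(t,0)=O(t)$ at zero. Define $\Gamma$ by (5). Then

$$\int\Gamma\,dN_\xi=\int_0^\tau G(\mathbf x(u))\,du+\int_0^{p_1}\frac{F(t)}t\,dt.$$

*Proof:* We have $\Gamma(0,t)=0$ and $\Gamma(t,0)=F(t)+B(t)=B(t/\rho)$. The first two rows of the table contribute zero. The last row cancels the term $-B(x_2)$ of the middle row. What remains is

$$\int_0^\tau G(\mathbf x(u))\,du+\int_\tau^DF(p_2e^{-u})\,du+\int_0^DB(p_2e^{-u})\,du.$$

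The last integral equals $\int_D^\infty F(p_2e^{-u})\,du$, and $p_2e^{-\tau}=p_1$. ∎

**Lemma 2:** Let $0<x_1<x_2$. The points of the open upper half-plane at which $Q$ is real form an arc $\{Re^{\mathrm i\phi(R)}:0<R<R_*\}$. Here $R_*>x_1$, and $\phi$ is smooth and strictly decreasing, with values in $(0,\pi/2)$ and limit zero at $R_*$. On this arc, $0<Q\le r$.

*Proof:* For $\alpha=Re^{\mathrm i\phi}$,

$$Q=\int_{-x_2}^{x_1}\frac{\alpha\,dw}{\alpha-w}=\int_{-x_2}^{x_1}\frac{|\alpha|^2\,dw}{|\alpha-w|^2}-\alpha H,\qquad H(R,\phi)=\int_{-x_2}^{x_1}\frac{w\,dw}{|\alpha-w|^2}.$$

Thus $Q$ is real exactly when $H=0$. At such a point $Q>0$, and the Cauchy–Schwarz inequality applied to the first expression gives $Q^2\le rQ$.

Direct differentiation gives $\partial_\phi H<0$ for $0<\phi<\pi$. Also $H(R,\pi/2)<0$. Substituting $w=Rt$ before differentiating in $R$ gives

$$R\,\partial_RH=\frac{x_2^2}{|\alpha+x_2|^2}-\frac{x_1^2}{|\alpha-x_1|^2},$$

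which has the sign of $R(x_2-x_1)-2x_1x_2\cos\phi$. Since $H\to0$ as $R\to\infty$, we have $H<0$ wherever $\partial_RH\ge0$. Hence $\partial_RH<0$ at every zero of $H$.

On the real axis, $H(R,0)\to+\infty$ as $R\downarrow x_1$. It therefore has a unique zero $R_*>x_1$, being positive before and negative after. For $R\le x_1$, we have $H(R,0+)=+\infty$. Monotonicity in $\phi$ now gives exactly one zero $\phi(R)\in(0,\pi/2)$ for $R<R_*$, and none for $R\ge R_*$. The implicit function theorem gives $\phi'<0$. A positive limit of $\phi$ at $R_*$ would be a zero of $H(R_*,\cdot)$, which is impossible. ∎

For integers $k\ge1$, define

$$b_k(t)=\frac1\pi\mathrm{Im}\Big(\log\frac{1-t}t+\mathrm i\pi\Big)^k,\qquad W_k(s)=\int_0^{\min(s,1)}(s-t)^{k-1}b_k(t)\,dt.$$

The function $\log^k(1+1/\zeta)$ is analytic off $[-1,0]$, vanishes at infinity, and has logarithmic singularities at the endpoints. Cauchy's formula gives

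$$\log^k(1+1/\zeta)=\int_0^1\frac{b_k(t)}{t+\zeta}\,dt. \tag{7}$$

Expanding at infinity shows that $\int_0^1(-t)^jb_k\,dt$ is zero for $j<k-1$ and one for $j=k-1$. Moreover, $b_k(1-t)=(-1)^{k-1}b_k(t)$. Consequently,

$$W_k(s)=1\ \ (s\ge1),\qquad W_k(s)+W_k(1-s)=1\ \ (0\le s\le1). \tag{8}$$

**Lemma 3:** For $0<x_1<x_2$, we have $\pi^{-1}\int_0^\pi Q_{\mathbf x}(\phi)^k\,d\phi=r^kW_k(s)$. For $k=1$, this equals $x_1$.

*Proof:* The arc of Lemma 2 and its conjugate form a rectifiable loop through $0$ and $R_*$. Integrate $Q^k\,d\alpha/(2\pi\mathrm i\alpha)$ counterclockwise around it. Since $Q$ takes the same value at conjugate points of the loop, the terms in $dR/R$ cancel. The result is the left-hand side.

The function $Q^k/\alpha$ is analytic inside the loop away from $[0,x_1]$. It is bounded near $0$ and has a logarithmic singularity at $x_1$. Collapsing the loop onto this slit gives

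$$\int_0^{x_1}w^{k-1}\,\frac1\pi\mathrm{Im}\Big(\log\frac{w+x_2}{x_1-w}+\mathrm i\pi\Big)^kdw.$$

The substitution $w=r(s-t)$ turns this into $r^kW_k(s)$. ∎

In particular,

$$|G(\mathbf x)|\le\|f'\|_\infty\max(x_1,0)\qquad(x_1<x_2). \tag{9}$$

For $r>0$, the quantity $G(\mathbf x)/r$ is the integral of $f'$ against a signed measure on $(0,r]$ of norm at most $3/2$.

*Proof of Theorem 2:* By Lemma 1, the case $\tau=0$ is immediate. For $\tau>0$, we must prove that, along the segment (2),

$$\int_{p_1}^{p_2}G\,\frac{dr}r=f(q)-f(p_1). \tag{10}$$

Both sides integrate $f'$ against finite signed measures on $(0,p_2]$. Such measures are determined by their moments, so it suffices to take $f(t)=t^k$, $k\ge1$.

In this case, Lemma 3 and (8) give $G=kr^kW_k(s)$ whenever $x_1,r>0$. Continue the line (2) into $x_2<0$, down to $r=0$. There $G=F(r)$, so the added part contributes $f(p_1)$. On the extended line, $s$ ranges over $(0,\infty)$, and $r=a/(s+\zeta)$ with $\zeta=1/(e^\tau-1)$. Fubini's theorem and (7) yield

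$$\int_0^{p_2}G\,\frac{dr}r=ka^k\int_0^\infty\frac{W_k(s)\,ds}{(s+\zeta)^{k+1}}=a^k\int_0^1\frac{b_k(t)}{t+\zeta}\,dt=(a\tau)^k.$$

This proves (10).

If $f'$ is supported in $J$, then $|G|\le2\|F\|_\infty\le C\|f'\|_\infty$. The sum defining $B$ has a bounded number of nonzero terms, which gives the bound on $\Gamma$. ∎

## APPENDIX C: UPPER BOUNDS

Lemma 4 controls the effect of smoothing on the inversion formula, and Lemma 5 controls the empirical characteristic function. Propositions 1 and 2 then give the two rates.

**Lemma 4:** Suppose that $|f'|\le1$ and $f'$ is supported in $J$. For $\xi\in\mathcal K$ and $\mathbf e\in\mathbb R^2$, the truncated $\Gamma$ satisfies

$$|\Gamma(\mathbf e)|+\Big|\int\Gamma(\mathbf z+\mathbf e)\,dN_\xi-f(q)\Big|\le C|\mathbf e|.$$

*Proof:* By boundedness, we may assume that $|\mathbf e|$ is small, and then the truncation is irrelevant. Since $Q\le r$, both $G$ and $\Gamma$ vanish near the origin. By (6), it remains to bound the change caused by the shift, row by row.

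On each row, each of $z_1$, $z_2$, and $z_1+z_2$ either vanishes identically or has a monotone derivative in $u$ bounded away from zero. The latter bound is uniform because $a\ge q_{\min}/\tau_{\max}$. In the nonvanishing case, the image of $du$ has a density of uniformly bounded variation. Translating a bounded function by $O(|\mathbf e|)$ then changes its integral by $O(|\mathbf e|)$. This handles the terms involving $B$, which also vanishes near zero.

On the vertical rows, $|G(e_1,z_2+e_2)|\le|e_1|$. This follows from (9) if $e_1<z_2+e_2$. Otherwise, the coordinate sum is below $q_{\min}/2$ and $G$ vanishes. On the horizontal rows, symmetry gives

$$G(z_1+e_1,e_2)=F(z_1+e_1+e_2)+O(|\mathbf e|),$$

and the translation argument applies to $F$.

On the middle row, the integral is $\int_{p_1}^{p_2}G(\mathbf x+\mathbf e)\,dr/r$. Replacing the denominator by $r+e_1+e_2$ costs $O(|\mathbf e|)$. The translated line belongs to the mark $(\theta q,\tau)$, where $\theta=1+e_1/p_1+e_2/p_2$. In the coordinate $r$, the endpoints of the translated segment are within $O(|\mathbf e|)$ of $\theta p_1$ and $\theta p_2$. By (10), the integral is therefore

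$$f(\theta q)-f(\theta p_1)+O(|\mathbf e|)=f(q)-f(p_1)+O(|\mathbf e|).\qquad∎$$

Put $A=\exp(C_0\sigma^2\Omega^2)$ for a sufficiently large constant $C_0$, and let $\Theta=\hat\varphi/\varphi-1$.

**Lemma 5:** For $0<\Omega\le T$,

$$\mathbb E\sup_{\mathcal S}|\Theta|^2\le CA^2\frac{\log T}T,\qquad \sup_{\mathcal S}\mathbb E|\Theta|^4\le \frac{CA^4}{T^2}.$$

On the event $\mathcal A=\{\sup_{\mathcal S}|\Theta|\le1/2\}$, we have $|\hat\Psi-\Psi_\mu-\Theta|\le|\Theta|^2$ on $\mathcal S$.

*Proof:* By (1), $|\varphi|^{-1}\le CA$ on $\mathcal S$. At each frequency, $\hat\varphi$ averages an order of $T$ independent variables of modulus one. This gives the fourth moment bound. For the supremum, apply Hoeffding's inequality on a grid of mesh $1/T$, which has $O(T^4)$ points. The Lipschitz constant of $\hat\varphi-\varphi$ has a bounded second moment, so the discretization error is negligible. On $\mathcal A$, the difference $\hat\Psi-\Psi_\mu$ is the principal logarithm of $1+\Theta$. ∎

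**Proposition 1:** With $\Omega=c/\epsilon_1$ and $c$ small, the algorithm has risk at most $C\epsilon_1$.

*Proof:* First let $1\le\Omega\le\sqrt T$ be arbitrary. For $f\in\mathcal F_d$, set

$$I(f)=\int_{\mathcal S}c_f\Psi_\mu=\int\big[(\Gamma*K_\Omega)(\mathbf z)-(\Gamma*K_\Omega)(0)\big]\,dN_\mu.$$

Integrating Lemma 4 against $|K_\Omega|$ gives $|I(f)-\int f(q)\,d\mu|\le C/\Omega$.

The linear error $\int c_f\Theta$ is the centered empirical mean of

$$U(\mathbf z)=\int_{\mathcal S}c_f(\omega)\varphi(\omega)^{-1}e^{\mathrm i\omega\cdot\mathbf z}\,d\omega.$$

This function is the convolution of $\Gamma$ with two factors:

- A signed measure corresponding to $e^{-\Psi_\mu}$. Its exponential series shows that its norm is at most $e^{2\|N_\mu\|}$.
- A kernel with Fourier transform $\hat K(\omega/\Omega)e^{\sigma^2\omega^{\mathsf T}\mathbf S\omega/2}$. After rescaling by $\Omega$, its $L^1$ norm is bounded by a constant times the Sobolev $H^2$ norm of its transform, hence by $CA$.

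Thus $\|U\|_\infty\le CA$, and the linear error has root mean square at most $CA/\sqrt T$.

Plancherel's theorem and the Cauchy–Schwarz inequality give $\|c_f\|_1\le C\Omega$. By Lemma 5, the quadratic error has root mean square at most $C\Omega A^2/T$. Therefore,

$$\mathbb E\big[|\hat I(f)-I(f)|^2\,\mathbb 1_{\mathcal A}\big]\le CA^4/T.$$

Let $f_1',\dots,f_d'$ be the $\pm1$-valued Walsh functions on the cells of $J$. Every $f\in\mathcal F_d$ equals $\sum\theta_jf_j$ with $\sum\theta_j^2\le1$. By linearity and the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\max_{\mathcal F_d}|\hat I-I|\,\mathbb 1_{\mathcal A}\Big]\le CA^2\sqrt{\Omega/T}.$$

On $[q_{\min},q_{\max}]$, each test function for $d_q$ is within $C/d$ of a function in $C\mathcal F_d$, by linear interpolation. Using the definition of $\hat\mu$, and bounding the loss by $2\Lambda$ outside $\mathcal A$, we obtain

$$\mathbb E\,d_q(\hat\mu,\mu)\le C\Big(\frac1\Omega+A^2\sqrt{\frac\Omega T}+A^2\frac{\log T}T\Big).$$

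Now take $\Omega=c/\epsilon_1$, which lies in the allowed range for large $T$, and write $Y=T\sigma^3$. For small $c$,

$$A^2\le(2+Y)^{1/4},\qquad \Omega^3/T\le\min\{1,\ Y^{-1}\log^{3/2}(2+Y)\}.$$

The second term is thus $O(1/\Omega)$, and the third is $O(T^{-3/4}\log T)$. ∎

**Proposition 2:** For a suitable $\Omega$, the minimizer $\hat\mu\in\mathcal P$ of $\sup_{\mathcal S}|\Psi_{\hat\mu}-\hat\Psi|$ satisfies $\mathbb E\,d_\xi(\hat\mu,\mu)\le C\epsilon_2$.

*Proof:* Take $\Omega=2db$, where an integer $d$ and a small $b>0$ will be chosen so that $\Omega\le T$ and $A\le T^{1/8}$. Put $\Delta=\hat\mu-\mu$. By Lemma 5, outside an event of probability $CT^{-1/4}\log T$, we have $|\Psi_\Delta|\le CT^{-1/4}$ on $\mathcal S$.

*Step 1: Moments of $N_\Delta$.* Let $[0,M]^2$, with $M\ge1$, contain the supports of all $N_\xi$, $\xi\in\mathcal K$. The Taylor coefficients of $\arcsin^j$ are nonnegative and sum to $(\pi/2)^j$. Truncate the expansion of

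$$t^j=b^{-j}\arcsin^j(\sin bt)$$

after the power $\sin^{2d}(bt)$. For $j\le d$ and $|t|\le M$, the error is at most $(2M^2b)^d$. The result is an exponential sum with frequencies in $[-\Omega,\Omega]$ and absolute coefficient sum at most $(2/b)^j$. It vanishes at zero if $j\ge1$. Taking products gives, for $1\le j+k\le d$,

$$\Big|\int z_1^jz_2^k\,dN_\Delta\Big|\le\delta:=CT^{-1/4}(2/b)^d+(Cb)^d.$$

*Step 2: Moments of $\Delta$.* Apply Lemma 1 to $G=rx_1^jx_2^k$, with $j\ge1$ and $j+k<d$. The corresponding $\Gamma$ is a homogeneous polynomial with absolute coefficient sum at most $C^d$. Since $r\,du=|dr|$ on (2), a beta integral gives

$$\int\Gamma\,dN_\xi=\begin{cases}p_1^jp_2/(j+1),&k=0,\\[1mm] \dfrac{j!\,k!}{(j+k+1)!}(p_2-p_1)p_1^jp_2^k,&k\ge1.\end{cases}$$

Induction on $k$ yields $|\int p_1^jp_2^k\,d\Delta|\le C^d\delta$ whenever $j,k\ge1$ and $j+k\le d$.

*Step 3: Approximation.* If $f$ is a test function for $d_\xi$, then $f/(p_1p_2)$ is uniformly bounded and Lipschitz in $(p_1,p_2)$. Extend it to a fixed square centered at the origin. By Jackson's theorem, it is within $C/d$ of a polynomial of degree at most $d-2$. This polynomial is bounded on the square, so its absolute coefficient sum is at most $C^d$, by expansion in Chebyshev polynomials. Hence, for a constant $C_1\ge2$,

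$$d_\xi(\hat\mu,\mu)\le C\big[1/d+(C_1/b)^dT^{-1/4}+(C_1b)^d\big].$$

For a small constant $b_0$, choose

$$b=\frac{b_0}{2+\sigma^2\log T},\qquad d=\Big\lfloor\frac{\log T}{8\log(C_1/b)}\Big\rfloor\asymp\frac1{\epsilon_2}.$$

The last two terms are at most $T^{-1/8}$ and $2^{-d}$. Also, $\Omega\le b\log T$ and $\sigma^2\Omega^2\le b_0^2\log T$, so $A\le T^{1/8}$, as required. ∎

These two propositions prove all the upper bounds.

## APPENDIX D: LOWER BOUNDS

We use Assouad's lemma [15, Ch. 2] in the following form. Suppose that parameters indexed by $\{-,+\}^d$ are separated by at least $\theta$ times their Hamming distance. If the data laws of neighboring parameters satisfy $\|P-P'\|\le1$, then the minimax risk is at least $\theta d/8$. The case $d=1$ is the two-point method.

All measures below are supported in $\{\tau<T_e\}$. Put $\rho_0=e^{-T_e}$, and replace the data by the equivalent variables $w_0=y_0$ and $w_i=y_i-\rho_0y_{i-1}$. Their noise covariance dominates $\sigma_0^2\mathbf I$, where $\sigma_0=(1-\rho_0)\sigma$. We may therefore replace the noise by white noise of variance $\sigma_0^2$, since the remainder can be added by randomization. Let $\gamma$ denote this Gaussian law, or its density, in any dimension.

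A current contained in one sampling cell changes one coordinate $w_i$. These changes have intensity

$$\eta_\mu(dt)=t^{-1}\mu\{\rho_0p_2<t<p_1\}\,dt. \tag{11}$$

A current covering a sampling instant changes two consecutive coordinates by $(x_1,\rho_0x_2)$. Their intensity $\tilde\nu_\mu$ is the corresponding image of $\nu_\mu$.

**Lemma 6:** For $\Delta=\mu-\mu'$, the data laws satisfy

$$\|P_\mu-P_{\mu'}\|\le2T\big(\|\eta_\Delta*\gamma\|+\|\tilde\nu_\Delta*\gamma\|\big).$$

*Proof:* Append the coordinate $w_T$, so that every relevant pair is complete. Let $L$ be the difference of the two Lévy measures of the signal vector. Interpolate linearly between them. The derivative of the compound Poisson law is that law convolved with $L-L(\mathbb R^{T+1})\delta_0$. After convolution with $\gamma$, its norm is at most $2\|L*\gamma\|$. Summing over cells and sampling instants proves the bound. ∎

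**Lemma 7:** Let $\delta$ be a signed measure on a centered ball of radius $\ell$ that annihilates polynomials of degree at most $k$. If $V=\ell^2/\sigma_0^2\le k$, then

$$\|\delta*\gamma\|^2\le\int\frac{(\delta*\gamma)^2}\gamma\le\|\delta\|^2(eV/k)^k.$$

*Proof:* The first inequality is Cauchy–Schwarz. The middle expression equals $\iint e^{z\cdot z'/\sigma_0^2}\,d\delta(z)\,d\delta(z')$. Its Taylor terms of order at most $k$ vanish, and $\sum_{j>k}V^j/j!\le(eV/k)^k$. ∎

Write $X=\sigma^2\log T$, and let $X_0$ be a sufficiently large constant. Proposition 3 isolates the effect of the missing angles, Proposition 4 treats $X\ge X_0$, and Proposition 5 treats the charge when $X\le X_0$.

**Proposition 3:** Under the hypothesis of Theorem 4, part 2, $\mathcal R_T(\psi)\ge c/\log T$.

*Proof:* The sign condition also holds in the coordinates $v=(v_1,v_2)$. Let $\mathbf d_s$ be the unit vector proportional to $(1-s,-s)$. After changing the sign of $\psi$ if necessary, there is a small closed disc $\mathcal B$, inside the admissible region, on which $\mathbf d_s\cdot\nabla\psi\ge2c_0>0$ for all $s\in[0,1]$. We may assume that $\psi$ is holomorphic near $\mathcal B$. For some fixed $\vartheta_0\in(0,c_0]$,

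$$\mathrm{Im}\,\psi(v+\mathrm i\vartheta\mathbf d_s)\ge c_0\vartheta\qquad(v\in\mathcal B,\ 0\le\vartheta\le\vartheta_0).$$

Let $\chi$ be the indicator of the concentric disc of half the radius, convolved with $\mathcal N(0,\mathbf I/\lambda)$. It is entire, at most one on $\mathbb R^2$, and at most $e^{-c\lambda}$ on $\partial\mathcal B$. It also satisfies $|\chi(v+\mathrm i\vartheta\mathbf d_s)|\le e^{\lambda\vartheta^2/2}\chi(v)$. Thus

$$\big|(\chi e^{\mathrm i\lambda\psi})(v+\mathrm i\vartheta\mathbf d_s)\big|\le e^{-c_0\lambda\vartheta/2}\chi(v).$$

Shift any chord of direction $\mathbf d_s$ by $\mathrm i\vartheta_0\mathbf d_s$. The shifted chord and both connecting sides contribute $O(e^{-c\lambda})$. By Cauchy's theorem, the integral of $\chi\cos(\lambda\psi)$ along the original chord is $O(e^{-c\lambda})$. The same holds with the additional factor $v_1-v_2$.

Put $\Delta=c\,\chi\cos(\lambda\psi)\mathbb 1_{\mathcal B}\,dv$, with $c$ small enough that $\Delta^\pm\in\mathcal P$. By (3), $\|\tilde\nu_\Delta\|\le Ce^{-c\lambda}$. The density (11) of $\eta_\Delta$ is

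$$t^{-1}\big[\Delta\{p_1>t\}-\Delta\{\rho_0p_2\ge t\}\big],$$

supported in a fixed compact subset of $(0,\infty)$. Each term is an integral of chord integrals with $s=1$ or $s=0$. Hence $\|\eta_\Delta\|\le Ce^{-c\lambda}$ as well.

For $\lambda=C\log T$, Lemma 6 shows that $\Delta^+$ and $\Delta^-$ have data laws at distance at most one. The test function $\cos(\lambda t)/\lambda$ gives

$$d_\psi(\Delta^+,\Delta^-)\ge\frac c\lambda\int_{\mathcal B}\chi\cos^2(\lambda\psi)\,dv\ge\frac{c'}\lambda.$$

The last step uses the Riemann–Lebesgue lemma, since $\psi$ has no critical point in $\mathcal B$. The two-point method finishes the proof. ∎

**Proposition 4:** Suppose that $\psi$ has a continuous nonzero derivative along a closed segment of the $(p_1,p_2)$-plane whose marks lie in $\mathcal K\cap\{\tau<T_e\}$. If $X\ge X_0$, then the minimax risk over measures on this segment is at least $c\epsilon_2$.

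*Proof:* Take $2k+3$ equally spaced points on the segment. On these points, choose a signed measure $\Delta$ of norm $\Lambda$ that annihilates:

- all polynomials in $(p_1,p_2)$ of degree at most $k$;
- the functions $\int_0^\tau x_1(u)^j\,du$, for $0\le j\le k$.

This is possible because there are at most $2k+2$ independent constraints. The values of $\psi$ at the points are $c/k$-separated. A test function that follows the signs of the atoms gives $d_\psi(\Delta^+,\Delta^-)\ge c/k$.

Every polynomial in $\mathbf x$ of degree at most $k$ is a polynomial in $x_1$ plus $rP(\mathbf x)$, with $\deg P<k$. Moreover,

$$\int_0^\tau rP\,du=(p_2-p_1)\int_0^1P(tp_1,(1-t)p_2)\,dt$$

is a polynomial of degree at most $k$ in $(p_1,p_2)$. Thus the moments of $\tilde\nu_\Delta$ vanish through order $k$. The same holds for $\eta_\Delta$, because one mark contributes the mass $T_e-\tau$ and the moments $(p_1^j-\rho_0^jp_2^j)/j$.

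Choose $k=\lceil8\log T/\log X\rceil\asymp1/\epsilon_2$. In Lemma 7, we then have $eV/k\le C(\log X)/X\le X^{-1/2}$. Lemma 6 bounds the distance between the data laws by $CTX^{-k/4}\le C/T$. The two-point method applies. ∎

**Proposition 5:** If $X\le X_0$, the minimax risk for the charge spectrum of instantaneous pulses is at least $c\epsilon_1$.

*Proof:* Let $q'=\min(q_{\max},q_{\min}/\rho_0)$, and let $\mu_0$ have atoms of mass $\Lambda/4$ at $q_{\min}$ and $q'$. By (11), $\eta_{\mu_0}$ has density at least $c$ almost everywhere on $(\rho_0q_{\min},q')$.

Place $d\asymp1/\ell$ intervals $I_j$ of length $\ell$ in $(q_{\min},q')$, separated by gaps of length at least $\ell$. On $k+3$ equally spaced points of $I_j$, choose a signed measure $\Delta_j$ of norm $c\ell$ annihilating $1,\log q,q,\dots,q^k$. For $\varsigma\in\{-,+\}^d$, put

$$\mu_\varsigma=\mu_0+\sum_j\Delta_j^{\varsigma_j}.$$

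These measures belong to $\mathcal P$ and have equal masses. A test function following the signs of the atoms shows that their distance is at least $c\ell^2/k$ times the Hamming distance.

For two neighbors, the jump measures $\eta$ and $\eta'$ differ by $\pm(\delta_1-\delta_2)$. Here $\delta_1$ has density $t^{-1}\Delta_j((t,\infty))$, and $\delta_2$ is its image under $t\mapsto\rho_0t$. They are supported on $I_j$ and $\rho_0I_j$, with densities bounded by $C\ell$. Integration by parts shows that both annihilate polynomials of degree at most $k$. Since convolution decreases Hellinger distance,

$$\mathsf H^2(\eta*\gamma,\eta'*\gamma)\le\mathsf H^2(\eta,\eta')\le C\ell^3. \tag{12}$$

If $V=\ell^2/\sigma_0^2\le e^{-3}k$, there is a stronger bound. Center the coordinate at the midpoint of the interval supporting $\delta_i$. The lower bound on $\eta$ and the symmetry of this interval give $\eta*\gamma\ge c\ell e^{-V/2}\gamma$. By Lemma 7,

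$$\mathsf H^2(\eta*\gamma,\eta'*\gamma)\le2\sum_{i=1}^2\int\frac{(\delta_i*\gamma)^2}{\eta*\gamma}\le C\ell^3e^{V/2}(eV/k)^k\le C\ell^3e^{-k}. \tag{13}$$

The coordinates $w_i$ are independent in the white-noise experiment, because all pulses are instantaneous. Reveal the number of pulses in each cell, whose Poisson law is the same under all hypotheses. Given $n$ pulses, replacing their laws one at a time bounds the Hellinger distance by $n$ times that for one pulse plus noise. The squared distance for the entire record is therefore at most $CT$ times the left-hand side of (12). Whenever this is small, Assouad's lemma gives a risk of at least $cd\ell^2/k\asymp\ell/k$.

First choose $k=1$ and $\ell=cT^{-1/3}$. Then (12) gives the lower bound $cT^{-1/3}$, which suffices if $T\sigma^3\le1$. If $T\sigma^3>1$, also choose

$$k=\lceil2\log(2+T\sigma^3)\rceil,\qquad \ell=c\sigma\sqrt k.$$

For small $c$, the condition $X\le X_0$ ensures that the intervals fit. Also $V\le e^{-3}k$, and $T\ell^3e^{-k}\le c^3k^{3/2}e^{-k/2}$ is small. By (13), the risk is at least $c\sigma/\sqrt k$. The two choices together give $c\epsilon_1$. ∎

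*Completion of the proofs of Theorems 3 and 4:* For the charge, use Proposition 5 when $X\le X_0$, and Proposition 4 on the diagonal $p_1=p_2$ otherwise. Both use only instantaneous pulses.

For Theorem 4, part 2, use Proposition 3 when $X\le X_0$, since then $\epsilon_2\asymp1/\log T$. Otherwise, apply Proposition 4 on a short segment through the given point. ∎
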